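# A Short Proof of the Sum-of-Squares Conditions for Output Feedback Control of Scalar Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the theorem of Gahlawat and Peet on observer-based boundary control of a scalar, one-dimensional parabolic equation with polynomial coefficients. The theorem states that two Sum-of-Squares conditions of positive degree, each with decay parameter $\delta$, yield a closed loop which decays in $L_2$ at the same rate $\delta$. We show that the observer condition is the controller condition for the formal adjoint, and we treat both with one identity. A strict form of Wirtinger's inequality then couples the two estimates with no loss of rate. The printed formula for the boundary gain of the observer omits a term, which we restore. The statement as printed follows when the transport coefficient is nonpositive at the actuated end, and an example shows that it can fail otherwise.

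## I. Introduction

Diffusion processes can often be actuated and measured only at the boundary of their domain, so that a controller must work from an estimate of the state. For ordinary differential equations, a controller and an estimator can be found from two Linear Matrix Inequalities (LMIs), and the proof takes a few lines. The second LMI is the first one written for the transposed system, and a weighted sum of the two Lyapunov functions decreases in closed loop. Our goal is a proof of the same kind for parabolic Partial Differential Equations (PDEs).

Boundary controllers for parabolic PDEs have been designed using Riccati equations [6], backstepping [7] and LMIs [8]. Gahlawat and Peet used Sum-of-Squares (SOS) optimization, first for the heat equation [4] and then for equations with polynomial coefficients [1]. The main result of [1] is its Theorem 7, on output feedback. The proof rests on separate primal and dual estimates, each obtained from a five-term expansion. Its last step applies the state-feedback theorem to a plant which is forced by the estimation error. That step needs a further argument, since the forcing contains a point value of the error and the two decay rates coincide.

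The later papers [2], [3] remove a smallness assumption which [1] places on the Lyapunov kernels, but retain the approach by direct expansion. In [2], which treats $L_2$ gain under other boundary conditions, the two Lyapunov functions are combined in a weighted sum at the cost of lowering $\delta$. There are also general frameworks for duality of PDEs [9] and for cascades of boundary control systems [10]. In particular, [10, Prop. 2.11] computes the growth bound of a cascade under well-posedness assumptions. Applied to two estimates with rate $\delta$, it gives every rate below $\delta$.

In this paper we replace both expansions by one identity. For the multiplier part of the Lyapunov operator, the identity follows from the product rule and Green's formula. For the integral part, it follows by differentiation. We also keep the gradient term which is discarded in [1]. The SOS hypothesis makes this term coercive, so it absorbs the coupling. Beyond elementary Hilbert space theory, we use only Wirtinger's inequality and the compactness of the embedding $H^1\subset L_2$.

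The Lyapunov functions, the gains and the use of Wirtinger's inequality come from [1], and the parametrization of positive operators comes from [5]. The weighted sum, and the use of an inequality to specify the boundary gain, appear in [2]. Duality between control and observation is classical [11]. The form of the product rule which we use is the *carré du champ* computation for diffusion operators [12].

Two points about the statement should be made at the outset. First, the observer gain printed in [1] exceeds by $b(1)/(2a(1))$ the value which produces the cancellation claimed in its proof, where $a$ and $b$ are the diffusion and transport coefficients. We prove the theorem for the cancelling value and all smaller ones. This includes the printed value when $b(1)\le0$, and Example 1 shows that the printed value can fail when $b(1)>0$. Second, we take polynomial degrees to be positive integers, as they are in all examples of [1]. For degree zero, we obtain every rate below $\delta$.

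## II. Notation

We write $L_2$ and $H^n$ for the real Lebesgue and Sobolev spaces on $(0,1)$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L_2$. A prime denotes a spatial derivative and a dot a time derivative. For a kernel $K(x,\xi)$, $K_x$ is the derivative in the first argument. The vector $Z_d$ lists the monomials of degree at most $d$ in its arguments, and $\mathbb N=\{1,2,\dots\}$.

Let $\mathcal H=\{y\in H^2: y(0)=0\}$. By the Cauchy–Schwarz inequality,
$$
|y(1)|\le\|y'\|\quad\text{and}\quad\|y\|\le\|y'\|,\qquad y\in\mathcal H. \tag{1}
$$

## III. Background

Let $a,b,c$ be polynomials with $a\ge\alpha>0$ on $[0,1]$, and let $\mathcal Af=af''+bf'+cf$. The plant is
$$
\dot w=\mathcal Aw,\qquad w(0)=0,\qquad w'(1)=u, \tag{2}
$$
where we suppress the time argument. The measured output is $w(1)$. The observer-based controller is
$$
\begin{aligned}
&\dot{\hat w}=\mathcal A\hat w+\mathcal O\,(\hat w(1)-w(1)),\qquad u=\mathcal F\hat w,\\
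&\hat w(0)=0,\qquad \hat w'(1)=O_1(\hat w(1)-w(1))+u,
\end{aligned} \tag{3}
$$
where $\mathcal O\in L_2$, $O_1\in\mathbb R$ and $\mathcal F$ is a linear functional on $\mathcal H$.

By a *solution* we mean a trajectory whose components are continuous from $[0,\infty)$ to $L_2$, are locally absolutely continuous for $t>0$, and, for almost every $t$, lie in $\mathcal H$ and satisfy the equations. This includes classical and strong solutions. As in [1], the theorem is an estimate which holds for every solution. Relations involving time derivatives are understood to hold for almost every $t$.

The formal adjoint of $\mathcal A$ is $\mathcal A^\dagger g=(ag)''-(bg)'+cg$. With $\beta=b-a'$, Green's formula reads
$$
\langle\mathcal Af,g\rangle=\langle f,\mathcal A^\dagger g\rangle+\big[a(f'g-fg')+\beta fg\big]_0^1,\qquad f,g\in H^2. \tag{4}
$$
The operator $\mathcal A^\dagger$ has the same form as $\mathcal A$, with coefficients $a$, $2a'-b$ and $a''-b'+c$. Thus passing to $\mathcal A^\dagger$ preserves $a$ and changes the sign of $\beta$. Moreover, $\mathcal A^{\dagger\dagger}=\mathcal A$.

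## IV. Positive Operators and Their Inverses

We consider operators $\mathcal P=M+\mathcal K$ on $L_2$, where $M$ is a polynomial multiplier and
$$
(\mathcal Ky)(x)=\int_0^xK_1(x,\xi)y(\xi)\,d\xi+\int_x^1K_2(x,\xi)y(\xi)\,d\xi
$$
for polynomials $K_1,K_2$. We write $K$ for the kernel equal to $K_1$ when $\xi<x$ and to $K_2$ when $\xi>x$. The operator is self-adjoint exactly when $K_2(x,\xi)=K_1(\xi,x)$.

For $d_1,d_2\in\mathbb N$, let
$$
(\mathcal Gy)(x)=\begin{bmatrix}Z_{d_1}(x)y(x)\\ \int_0^xZ_{d_2}(x,\xi)y(\xi)\,d\xi\\ \int_x^1Z_{d_2}(x,\xi)y(\xi)\,d\xi\end{bmatrix}.
$$
For $\epsilon\ge0$, we say that $\mathcal P\in\Xi_{d_1,d_2,\epsilon}$ if $\mathcal P=\mathcal G^*U\mathcal G$ for a symmetric block matrix $U\ge\operatorname{diag}(\epsilon I,0,0)$. This is the SOS set of [1], where the multiplier and kernels of $\mathcal G^*U\mathcal G$ are written out. In particular, $M=Z_{d_1}^TU_{11}Z_{d_1}$. Since $\langle\mathcal Py,y\rangle=\int_0^1(\mathcal Gy)^TU\,\mathcal Gy\,dx$ and $|Z_{d_1}(x)|^2\ge1+x^2$, every such operator satisfies
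$$
\mathcal P=\mathcal P^*\ge\epsilon I\qquad\text{and}\qquad M(x)\ge\epsilon(1+x^2). \tag{5}
$$

For self-adjoint $\mathcal P$, the kernel $K$ is continuous across the diagonal. Leibniz's rule therefore gives, for every $y\in L_2$,
$$
(\mathcal Ky)'=\int_0^1K_x(\cdot,\xi)y(\xi)\,d\xi,\qquad(\mathcal Ky)''=Jy+\int_0^1K_{xx}(\cdot,\xi)y(\xi)\,d\xi, \tag{6}
$$
where $J(x)=(K_{1,x}-K_{2,x})(x,x)$ and derivatives of $K$ are taken off the diagonal.

Now suppose that $\mathcal P\in\Xi_{d_1,d_2,\epsilon}$ with $\epsilon>0$ and $K_2(0,\cdot)=0$. Then $\mathcal K$ maps $L_2$ into $\mathcal H$, and $\mathcal P$ is invertible on $L_2$ by (5). If $v\in\mathcal H$ and $y=\mathcal P^{-1}v$, then $\|y\|\le\|v\|/\epsilon$ and $y=(v-\mathcal Ky)/M\in\mathcal H$. Evaluating this formula at $x=1$ and using (1), we obtain a constant $C$ such that
$$
\mathcal P\mathcal H=\mathcal H\qquad\text{and}\qquad|(\mathcal P^{-1}v)(1)|+\|\mathcal P^{-1}v\|\le C\|v'\|,\quad v\in\mathcal H. \tag{7}
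$$

## V. A Common Framework for Controller and Observer

Both synthesis conditions can be expressed using one map.

**Definition 1.** For self-adjoint $\mathcal P=M+\mathcal K$, we write $\{\mathcal T,\mathcal Z\}=\mathcal N_\epsilon(\mathcal A,\mathcal P)$ if $\mathcal T$ is the operator with multiplier and kernel
$$
\mathcal AM+M\,\mathcal A^\dagger1+2aJ-\frac{\pi^2}{2}\alpha\epsilon\qquad\text{and}\qquad(\mathcal A_x+\mathcal A_\xi)K,
$$
and $\mathcal Z$ is the functional
$$
\mathcal Zy=R_1y(1)+\int_0^1K_{1,x}(1,\xi)y(\xi)\,d\xi,\qquad R_1=\frac{aM'-\beta M}{2a}\bigg|_{x=1}.
$$
Here $\mathcal A_x$ and $\mathcal A_\xi$ denote $\mathcal A$ acting on the first and second variable.

Since $\mathcal A^\dagger1=a''-b'+c$ and $\mathcal A1=c$, we have
$$
\begin{aligned}
\mathcal AM+M\,\mathcal A^\dagger1&=aM''+bM'+(a''-b'+2c)M,\\
\mathcal A^\dagger M+M\,\mathcal A1&=(aM)''-(bM)'+2cM.
\end{aligned}
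$$
Hence $\mathcal N_\epsilon(\mathcal A,\mathcal P)$ produces the controller data $\{T_{0_{2,2}},T_1,T_2\}$ and $\mathcal Z$ of [1]. Likewise, $\mathcal N_\epsilon(\mathcal A^\dagger,\mathcal P)$ produces the observer data $\{Q_{0_{2,2}},Q_1,Q_2\}$. The diagonal term $\partial_x[2a(K_1-K_2)]_{\xi=x}$ appearing there equals $2aJ$, because $K_1=K_2$ on the diagonal.

Our results rely on the following identity, which is proved in the Appendix as Lemma 1. For $y\in\mathcal H$,
$$
2\langle\mathcal{AP}y,y\rangle=\langle\mathcal Ty,y\rangle-D_M(y)+2a(1)y(1)\big[(\mathcal Py)'(1)-\mathcal Zy\big], \tag{8}
$$
where
$$
D_M(y)=2\int_0^1aM\,(y')^2\,dx-\frac{\pi^2}{2}\alpha\epsilon\|y\|^2.
$$
If $\mathcal P\in\Xi_{d_1,d_2,\epsilon}$ with $\epsilon>0$, then $M>\epsilon$ on $(0,1]$ by (5). Lemma 2 of the Appendix then gives a $\kappa>0$ such that
$$
D_M(y)\ge\kappa\|y'\|^2,\qquad y\in\mathcal H. \tag{9}
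$$

## VI. State-Feedback Controller Synthesis

We first apply (8) to the plant, allowing the input to differ from the state feedback.

**Theorem 1.** *Let $\epsilon,\delta>0$ and $d_1,d_2\in\mathbb N$. Suppose that*
$$
\mathcal P_c\in\Xi_{d_1,d_2,\epsilon},\qquad K_{2,c}(0,\cdot)=0,\qquad-\mathcal T-2\delta\mathcal P_c\in\Xi_{d_1,d_2,0}, \tag{10}
$$
*where $\{\mathcal T,\mathcal Z\}=\mathcal N_\epsilon(\mathcal A,\mathcal P_c)$. Let $\mathcal F=\mathcal Z\mathcal P_c^{-1}$ and $V_c=\langle w,\mathcal P_c^{-1}w\rangle$. Then there is a constant $C_1$ such that every solution of (2), with any input $u$, satisfies*
$$
\dot V_c+2\delta V_c\le C_1(u-\mathcal Fw)^2.
$$

*Proof.* Let $y=\mathcal P_c^{-1}w$, which lies in $\mathcal H$ by (7). Then $\dot V_c=2\langle\mathcal{AP}_cy,y\rangle$, and $\langle\mathcal Ty,y\rangle\le-2\delta V_c$ by (10). The bracket in (8) equals $u-\mathcal Fw$. Hence (8), (9) and (1) give
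$$
\dot V_c+2\delta V_c\le-\kappa\,y(1)^2+2a(1)y(1)(u-\mathcal Fw)\le\frac{a(1)^2}{\kappa}(u-\mathcal Fw)^2.\qquad\blacksquare
$$

## VII. Observer Synthesis

We now apply the same identity to $\mathcal A^\dagger$ and obtain the main result.

**Theorem 2.** *Let $\epsilon,\delta>0$ and $d_1,d_2\in\mathbb N$. Suppose that $\mathcal P_c$ satisfies (10) and that*
$$
\mathcal P_o\in\Xi_{d_1,d_2,\epsilon},\qquad K_{2,o}(0,\cdot)=0,\qquad-\mathcal Q-2\delta\mathcal P_o\in\Xi_{d_1,d_2,0}, \tag{11}
$$
*where $\{\mathcal Q,\mathcal Y\}=\mathcal N_\epsilon(\mathcal A^\dagger,\mathcal P_o)$. Choose any*
$$
O_1\le O_1^\star:=\frac{aM_o'-\beta M_o}{2aM_o}\bigg|_{x=1}.
$$
*Let $\mathcal F=\mathcal Z\mathcal P_c^{-1}$ and $\mathcal O=\mathcal P_o^{-1}G$, where*
$$
G(\xi)=a(1)K_{1,o,x}(1,\xi)-\sigma K_{1,o}(1,\xi),\qquad\sigma=a(1)O_1+\beta(1).
$$
*Then there is an $\omega>0$ such that every solution of (2)–(3), with initial values $w_0,\hat w_0$, satisfies*
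$$
\left\|\begin{bmatrix}w(\cdot,t)\\ \hat w(\cdot,t)\end{bmatrix}\right\|\le\omega\,\mathrm e^{-\delta t}\left\|\begin{bmatrix}w_0\\ \hat w_0\end{bmatrix}\right\|,\qquad t\ge0.
$$

*Proof.* The error $e=\hat w-w$ satisfies
$$
\dot e=\mathcal Ae+\mathcal O\,e(1),\qquad e(0)=0,\qquad e'(1)=O_1e(1).
$$
Let $v=\mathcal P_oe$, which lies in $\mathcal H$ by (7), and let $V_o=\langle e,v\rangle$. Using (4), and then (8) for $\mathcal A^\dagger$, we find
$$
\begin{aligned}
\dot V_o&=2\langle\mathcal Ae,v\rangle+2e(1)\langle G,e\rangle\\
&=2\langle\mathcal A^\dagger\mathcal P_oe,e\rangle+2e(1)\big[\sigma v(1)-a(1)v'(1)+\langle G,e\rangle\big]\\
&=\langle\mathcal Qe,e\rangle-D_{M_o}(e)+2e(1)\big[\sigma v(1)-a(1)\mathcal Ye+\langle G,e\rangle\big].
\end{aligned}
$$
By definition,
$$
\begin{aligned}
v(1)&=M_o(1)e(1)+\langle K_{1,o}(1,\cdot),e\rangle,\\
a(1)\mathcal Ye&=\tfrac12(aM_o'+\beta M_o)(1)\,e(1)+a(1)\langle K_{1,o,x}(1,\cdot),e\rangle.
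\end{aligned}
$$
The integrals in the last bracket therefore cancel, and the bracket equals $a(1)M_o(1)(O_1-O_1^\star)e(1)$. Its contribution to $\dot V_o$ is nonpositive. By (11) and (9), there is a $\kappa>0$ such that
$$
\dot V_o+2\delta V_o\le-\kappa\|e'\|^2. \tag{12}
$$

For the plant we have $u-\mathcal Fw=\mathcal Z\mathcal P_c^{-1}e$. Theorem 1 and (7) thus give a $C_2>0$ such that
$$
\dot V_c+2\delta V_c\le C_2\|e'\|^2. \tag{13}
$$

Let $V=V_c+(C_2/\kappa)V_o$. By (12) and (13), $\dot V\le-2\delta V$, and so $V(t)\le\mathrm e^{-2\delta t}V(0)$. Since $\mathcal P_c^{-1}$ and $\mathcal P_o$ are bounded and coercive, $V$ lies between two positive multiples of $\|w\|^2+\|e\|^2$, and hence between two positive multiples of $\|w\|^2+\|\hat w\|^2$. The estimate follows. $\blacksquare$

Theorem 2 is [1, Theorem 7] with the boundary gain corrected and with the assumption $|K_1|,|K_2|<\epsilon$ dropped. The function $G$ defines the operator called $\mathcal V$ there. The gain printed there is
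$$
\frac{a'M_o+aM_o'}{2aM_o}\bigg|_{x=1}=O_1^\star+\frac{b(1)}{2a(1)}, \tag{14}
$$
which Theorem 2 allows exactly when $b(1)\le0$.

**Remark.** The proof uses the SOS conditions only through $\mathcal T+2\delta\mathcal P_c\le0$, $\mathcal Q+2\delta\mathcal P_o\le0$ and, for both Lyapunov operators, $\mathcal P=\mathcal P^*\ge\epsilon I$ and $M>\epsilon$ almost everywhere. Suppose the last condition is weakened to $M\ge\epsilon$, as it is for degree zero or for the parametrization in [3]. Then the conclusion holds with any rate $\delta_1\in(0,\delta)$. Indeed, choose $\epsilon_1\in(0,\epsilon)$ with $\frac{\pi^2}{2}\alpha(\epsilon-\epsilon_1)\le2(\delta-\delta_1)\epsilon$. All the conditions just listed hold for $(\epsilon_1,\delta_1)$, and the gains are unchanged.

### A. Observer Synthesis Examples

The following examples are not needed for the proof. They show why the gain must be corrected and why the strict bound on $M$ matters.

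*Example 1.* Let $a=\alpha=1$, $b=10x$, $c=-10$, $d_1=d_2=1$, $\epsilon=1/3$ and $\delta=1/2$. Take zero kernels and
$$
M_c=M_o=1-2x+2x^2,\qquad U_{11}=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}\ge\tfrac13I.
$$
The operators $-\mathcal T-2\delta\mathcal P_c$ and $-\mathcal Q-2\delta\mathcal P_o$ are multiplication by
$$
18x^2-38x+25+\frac{\pi^2}{6}\qquad\text{and}\qquad98x^2-78x+25+\frac{\pi^2}{6}.
$$
Both quadratics are positive on $\mathbb R$, so both operators lie in $\Xi_{1,1,0}$. Thus all hypotheses of [1, Theorem 7] hold.

The gains are $\mathcal Fw=-4w(1)$ and $\mathcal O=0$. Formula (14) gives $O_1=1$, whereas $O_1^\star=-4$. With $O_1=1$, the pair $w=-4x$, $\hat w=x$ is a stationary solution of (2)–(3), since $\mathcal Ax=0$, $u=-4$ and $\hat w'(1)=1=5O_1+u$. Hence the printed gain does not stabilize this system.

*Example 2.* We show that the loss of rate in the Remark can occur. Let $a=\alpha=\epsilon=1$, $b=0$, $c=-\delta$ and $\mu=\pi^2/4$. Let $\Gamma$ be the operator with kernel $\mu\min(x,\xi)$, so that $(\Gamma y)''=-\mu y$ and $(\Gamma y)(0)=(\Gamma y)'(1)=0$. Take $\mathcal P_c=\mathcal P_o=\mathcal P$, where
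$$
\mathcal Py=y+\Gamma y-2\Gamma^2y+\mu^2\langle x,y\rangle\,x.
$$
Here $M\equiv\epsilon$, the kernels are polynomial (though not bounded by $\epsilon$), and $K_2(0,\cdot)=0$.

The operator $\Gamma$ has eigenvalues $\gamma_n=(2n-1)^{-2}$ and an orthonormal basis of sine eigenfunctions $\phi_n$, with signs chosen so that $\mu\langle x,\phi_n\rangle=\sqrt2\gamma_n$. Put $y_n=\langle y,\phi_n\rangle$ and $s=\sum_{n\ge2}\gamma_ny_n$. Since $\sum_{n\ge2}\gamma_n<1/4$, we have $4s^2\le\sum_{n\ge2}\gamma_ny_n^2$. Therefore
$$
\langle(\mathcal P-I)y,y\rangle\ge-y_1^2+\frac79\sum_{n\ge2}\gamma_ny_n^2+2(y_1+s)^2\ge(y_1+2s)^2\ge0.
$$
Moreover, $(\mathcal Ky)''=-\mu y+2\mu\Gamma y$, so (6) and Definition 1 give
$$
\mathcal T+2\delta\mathcal P=\mathcal Q+2\delta\mathcal P=-4\mu(I-\Gamma)\le0.
$$

Now $R_1=O_1^\star=0$ and $K_{1,x}(1,\xi)=\mu^2\xi$. For $\phi=\sin(\pi x/2)$ we have $\mathcal P\phi=\mu x$. With $O_1=0$, the gains are therefore $\mathcal Fw=\mu\langle\phi,w\rangle$ and $\mathcal O=\mu\phi$. The closed loop has the solution
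$$
w=\frac{\mu^2}{2}\,\mathrm e^{-\delta t}\Big(tx+\frac{x^3}{6}\Big),\qquad\hat w=w+\mathrm e^{-\delta t}\phi.
$$
The boundary condition of the plant holds because $w'(1)-\mathcal Fw=\langle\phi,w''\rangle=\frac\mu2\mathrm e^{-\delta t}=\mathcal F(\hat w-w)$. For this solution, $\mathrm e^{\delta t}\|w\|$ is unbounded.

## VIII. Conclusion

We have proved the output feedback theorem of Gahlawat and Peet for positive degrees, with its stated decay rate and a corrected boundary gain. One identity, applied to $\mathcal A$ and to $\mathcal A^\dagger$, gives both the controller and the observer estimate. The margin $M>\epsilon$ supplied by the SOS parametrization allows the two estimates to be added without lowering the rate.

## Appendix

**Lemma 1.** *Let $\mathcal P=M+\mathcal K$ be self-adjoint and let $\{\mathcal T,\mathcal Z\}=\mathcal N_\epsilon(\mathcal A,\mathcal P)$. Then (8) holds for all $y\in\mathcal H$.*

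*Proof.* By the product rule,
$$
2y\,\mathcal A(My)=\mathcal A(My^2)+y^2\mathcal AM-2aM(y')^2,
$$
since both sides equal $2y^2\mathcal AM+2My(ay''+by')+4aM'yy'$. We integrate this equation and apply (4) with $f=My^2$ and $g=1$. Since $f'=2y(My)'-M'y^2$ and $y(0)=0$, the result is
$$
\begin{aligned}
2\langle\mathcal A(My),y\rangle={}&\int_0^1(\mathcal AM+M\,\mathcal A^\dagger1)\,y^2\,dx-2\int_0^1aM(y')^2\,dx\\
&+2a(1)y(1)\big[(My)'(1)-R_1y(1)\big].
\end{aligned}
$$
By the first formula in (6), the bracket equals $(\mathcal Py)'(1)-\mathcal Zy$. Next, (6) and the symmetry of $K$ give
$$
2\langle\mathcal{AK}y,y\rangle=\int_0^12aJy^2\,dx+\int_0^1\!\!\int_0^1y(x)\,\big[(\mathcal A_x+\mathcal A_\xi)K\big](x,\xi)\,y(\xi)\,d\xi\,dx.
$$
The sum of the last two displays is (8), because the terms in $\epsilon$ cancel in $\langle\mathcal Ty,y\rangle-D_M(y)$. $\blacksquare$

For the second lemma, recall Wirtinger's inequality [13, Ch. VII]: if $y\in H^1$ and $y(0)=0$, then $\frac{\pi^2}{4}\|y\|^2\le\|y'\|^2$.

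**Lemma 2.** *If the polynomial $M$ satisfies $M>\epsilon>0$ almost everywhere on $[0,1]$, then (9) holds for some $\kappa>0$.*

*Proof.* Let $p=aM/(\alpha\epsilon)$, so that $p>1$ almost everywhere. With squared norm $\int_0^1p\,(y')^2dx$, the space $\{y\in H^1:y(0)=0\}$ is a Hilbert space compactly embedded in $L_2$. Hence $\frac{\pi^2}{4}\|y\|^2$ attains its maximum $\theta$ over the closed unit ball at some $z\ne0$. By Wirtinger's inequality,
$$
\theta\le\|z'\|^2<\int_0^1p\,(z')^2\,dx\le1.
$$
Therefore
$$
D_M(y)=2\alpha\epsilon\left(\int_0^1p\,(y')^2\,dx-\frac{\pi^2}{4}\|y\|^2\right)\ge2\alpha\epsilon(1-\theta)\|y'\|^2.\qquad\blacksquare
$$
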